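# Identity-Shifted Spectral Co-Clustering for Directed Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral co-clustering finds the sender and receiver communities of a directed graph from the singular vectors of its normalized adjacency matrix. The link prediction method of Chen, Guo & Ma adds the identity to this matrix first. For an undirected graph this leaves the eigenvectors unchanged, but for a directed graph it changes the singular vectors. In this paper, we ask which multiple of the identity is best, and how much it can achieve. We find the exact phase transition of every complex shift in directed block models with equal, superlogarithmic expected degrees. With two sender and two receiver clusters, an explicit real shift attains the Kesten–Stigum threshold, which is the information-theoretic threshold when the clusters are balanced. With any number of clusters, shifts of one universal modulus detect every model whose Kesten–Stigum ratio exceeds $1/\cos^2(\pi/8)\approx1.172$, without knowledge of any parameter. The unshifted singular value decomposition and the Hermitian adjacency matrices each need a ratio of $2$ in the worst case. The constant is sharp even when the shift is tuned to the model, and we characterize the models for which tuning loses nothing.

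## 1 Introduction

Many networks are directed, including citation networks, hyperlink graphs and knowledge graphs. A node in such a network has one role as a sender and another as a receiver. The stochastic co-block model (ScBM) of Rohe et al. (2016) describes these roles by two partitions. They are usually estimated from the singular value decomposition (SVD) of
$$L_0=D_{\rm out}^{-1/2}AD_{\rm in}^{-1/2},$$
where $A$ is the adjacency matrix and $D_{\rm out},D_{\rm in}$ are the diagonal degree matrices.

Chen, Guo & Ma (TMLR, Section 4.1) use co-clustering to build the edge probability estimates in their SBM-TNN architecture. Their decomposition is applied to $L=I+L_0$. The identity is carried over from their undirected construction, where they note that it does not affect eigenspaces. Its effect on a directed graph is not analyzed.

There is a reason to expect an effect. The singular values of $L_0$ do not change when the columns are permuted, so the SVD ignores the fact that row $i$ and column $i$ are the same node. That fact is informative whenever the two partitions are correlated, and adding a multiple of $I$ puts it back. A very large multiple reduces the SVD to symmetrization, which discards edge directions. We therefore ask: *which multiple of the identity should be added, and how close to optimal is the resulting method?*

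We measure a model by its Kesten–Stigum ratio $\kappa$, normalized so that the threshold for low-degree polynomial tests is $\kappa=1$. With $d$ the mean degree, our contributions are as follows.

- We determine when the leading nontrivial singular value of the matrix shifted by $z/\sqrt d$ leaves the bulk, for every $z\in\mathbb C$. The thresholds are given by the operator radii of Sz.-Nagy, Foiaş and Holbrook.
- We prove that the circle $|z|=(1-1/\sqrt2)^{1/2}$ detects every model with $\kappa>4-2\sqrt2$. No set of shifts has a smaller worst-case constant. We also identify exactly the models in which shifts reach $\kappa=1$.
- For two sender and two receiver clusters with correlation $r\in(-1,1)$, we show that $z=r\sqrt{1+r^2}/(1-r^2)$ reaches $\kappa=1$. For balanced clusters, no test of any kind is consistent below this value.

## 2 Related Work

**Spectral Methods for Directed Graphs.** Three families are in common use. The first takes singular vectors (Rohe et al., 2016; Wang et al., 2020). The second takes eigenvectors of Hermitian matrices such as $\bar\omega A+\omega A^\top$ (Cucuringu et al., 2020; Zhang et al., 2024). The third takes eigenvectors of $A$ itself, for which Coste & Stephan (2021) found the sharp threshold in sparse models. The first two families are the endpoints $z=0$ and $|z|=\infty$ of ours. Section 5 compares all three with intermediate shifts, which to our knowledge have not been studied for community detection.

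**Detection Thresholds.** The Kesten–Stigum threshold was proposed as the limit of efficient community detection by Decelle et al. (2011). It is attained by cycle counts (Mossel et al., 2015; Banerjee, 2018) and, in very general bounded-degree models, by matrices built from the model parameters (Liu et al., 2021). Diagonal corrections are familiar from the Bethe Hessian (Saade et al., 2014).

The closest recent results concern multi-view spiked matrices. Yang et al. (2026) attain the threshold with a matrix that depends on the full correlation structure. Du et al. (2026) remove the need for parameters in two-view models by a grid search, and our two-cluster result is similar in spirit. Our main theorem is of a different kind, because one fixed family of matrices serves all models, with any number of clusters and a sharp loss.

**Random Matrices and Operator Radii.** Capitaine (2014) located the outliers of dense information-plus-noise matrices, and the function $\Lambda_t$ below is a special case of her formula. We transfer it to sparse Laplacians by the moment comparison technique of Bandeira & van Handel (2016) and Latała et al. (2018), and the resolvent argument of Benaych-Georges & Nadakuditi (2011).

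The operator radii $w_\nu$ interpolate between the norm ($\nu=1$) and the numerical radius ($\nu=2$) (Sz.-Nagy & Foiaş, 1966; Holbrook, 1968; Mathias & Okubo, 1994). Our lower bound rests on Holbrook's product inequality for these radii. Our upper bound is a form of the Cauchy–Schwarz inequality of Haagerup (1985). We include proofs of the versions we use.

## 3 Shifted Spectral Co-Clustering

### 3.1 Stochastic Co-Block Models near the Threshold

The $N$ nodes have independent types $g_1,\dots,g_N$, drawn from a law $\pi$ of full support on a finite set. Given the types, the entries $A_{ij}$, $i\ne j$, are independent Bernoulli variables with means
$$P_{ij}=\rho\Big(1+\frac{R(g_i,g_j)}{\sqrt d}\Big),\qquad \rho=\frac dN, \tag{1}$$
and $A_{ii}=0$. The ScBM is the case in which a type is a pair (sender cluster, receiver cluster), and $R(g,h)$ depends only on the sender cluster of $g$ and the receiver cluster of $h$. We write $\mathbb P$ for the law of $A$ and $\mathbb Q$ for the null law, where $R=0$.

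Throughout, $\|\cdot\|$ is the operator norm and $\operatorname{Re}X=(X+X^*)/2$. For matrices, $o_P$ and $O_P$ refer to the operator norm.

### 3.2 Shifted Laplacians

Let $\hat d$ be the observed mean out-degree. Let $u_0$ and $v_0$ be the unit vectors proportional to $D_{\rm out}^{1/2}\mathbf 1$ and $D_{\rm in}^{1/2}\mathbf 1$. They form the trivial singular pair of $L_0$. We remove this pair and rescale:
$$M=\sqrt{\hat d}\,(L_0-u_0v_0^\top).$$
The method computes the leading singular value and vectors of $M+zI$. Ordinary co-clustering corresponds to $z=0$, and the matrix $L$ corresponds to $z=\sqrt{\hat d}$.

It is convenient to write
$$z=t\omega,\qquad |\omega|=1,\qquad t=\frac{\sin\phi}{\cos2\phi},\qquad 0\le\phi<\frac\pi4, \tag{2}$$
and to define
$$\Lambda_t(s)=s+\frac{s}{s^2-t^2},\qquad s_t=\frac{\cos\phi}{\cos 2\phi},\qquad E_t=\Lambda_t(s_t)=\frac{2\cos^3\phi}{\cos2\phi}.$$
The derivative $\Lambda_t'(s)=1-\frac12(s-t)^{-2}-\frac12(s+t)^{-2}$ vanishes at $s_t$ and is positive for $s>s_t$.

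For a set $\mathcal Z\subset\mathbb C$ of shifts, the test statistic is
$$\operatorname{Gap}(\mathcal Z)=\sup_{z\in\mathcal Z}\big(\|M+zI\|-E_{|z|}\big).$$
Theorem 4.4 shows that it converges in probability to a constant, which is zero under $\mathbb Q$. We say that $\mathcal Z$ *detects* the model if the constant is positive under $\mathbb P$. In that case, comparing the statistic with a sufficiently slowly vanishing cutoff gives a test whose two error probabilities tend to zero. The test does not use $\pi$ or $R$.

## 4 Theoretical Guarantees

All results are stated under the following two assumptions.

**Assumption 4.1.** *The pair $(\pi,R)$ is fixed, $d/\log N\to\infty$, and $d/N\to0$.*

**Assumption 4.2.** *For every type $g$, $\sum_h\pi_hR(g,h)=\sum_h\pi_hR(h,g)=0$.*

Assumption 4.1 makes all degrees concentrate. Assumption 4.2 is the usual condition that all types have the same expected degrees, so that degrees alone do not reveal the types.

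By Assumption 4.2 we can write
$$R(g,h)=f(g)^\top Tf(h),\qquad \mathbb Ef(g_1)=0,\qquad \mathbb Ef(g_1)f(g_1)^\top=I_k,$$
for a real $k\times k$ matrix $T$. Every real square matrix occurs, as one sees by taking $f(g_1)$ uniform on $\{\pm1\}^k$. Let $U$ be the $N\times k$ matrix with rows $f(g_i)^\top/\sqrt N$, and let $S=UTU^\top$. Then $P=\rho\mathbf 1\mathbf 1^\top+\sqrt d\,S$, $U^\top U=I+o_P(1)$, and $U^\top\mathbf 1/\sqrt N=o_P(1)$.

For any complex square matrix $T$, define the *Kesten–Stigum ratio*
$$\kappa(T)=\lambda_{\max}\big(2\operatorname{Re}(\bar T\otimes T)\big).$$
For $0\le\phi\le\pi/4$, define the *strength seen by a shift*
$$\sigma_{\phi,\omega}(T)=\lambda_{\max}\big(2\operatorname{Re}(\bar\omega\,C_\phi\otimes T)\big),\qquad C_\phi=\begin{pmatrix}\sin\phi&0\\ \sqrt{\cos2\phi}&0\end{pmatrix}.$$
Put $\sigma_\phi=\max_\omega\sigma_{\phi,\omega}$ and $\sigma_*=\max_\phi\sigma_\phi$. The quantities $\sigma$ and $\sqrt\kappa$ are nonnegative and positively homogeneous in $T$. Taking a Schur complement gives
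$$\sigma_{\phi,\omega}(T)\le1\iff \cos2\phi\;T^*T+\sin\phi\,(\bar\omega T+\omega T^*)\preceq I, \tag{3}$$
and the same equivalence holds with both inequalities strict.

The first result justifies $\kappa$ as the benchmark. Its proof uses standard methods and is included for completeness.

**Lemma 4.3** (Benchmark).

*(i) If $\kappa(T)<1$ and $D=o(N)$, there is a constant $C$ such that $(\mathbb E_{\mathbb P}F)^2\le C\,\mathbb E_{\mathbb Q}F^2$ for every polynomial $F(A)$ of degree at most $D$.*

*(ii) If $\kappa(T)>1$, then for every $\varepsilon>0$ there is a polynomial of bounded degree, depending on $T$, that gives a test with both error probabilities at most $\varepsilon+o(1)$.*

**Theorem 4.4** (Phase transition). *The following limits hold in probability.*

*(i) Uniformly in $z\in\mathbb C$, with $t=|z|$,*
$$\|M+zI\|-\Lambda_t\big(\max\{\|T+zI\|,s_t\}\big)\to0 .$$
*The shift (2) detects the model if and only if $\sigma_{\phi,\omega}(T)>1$.*

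*(ii) Fix a shift that detects the model. Put $s=\|T+zI\|$, and let $(\hat u,\hat v)$ be a leading pair of unit singular vectors of $M+zI$. Then $\|U^\top\hat u\|^2$ and $\|U^\top\hat v\|^2$ tend to $\Lambda_t'(s)>0$, and*
$$\operatorname{Re}(\hat u^*S\hat v)\ge(s-t)\Lambda_t'(s)-o_P(1).$$

*(iii) Let $m_\omega=\max\{\lambda_{\max}(\operatorname{Re}\bar\omega T),1/\sqrt2\}$, and let $\mathrm{sv}_2$ denote the second largest singular value. Then*
$$\lambda_{\max}(\operatorname{Re}\bar\omega M)\to m_\omega+\frac1{2m_\omega},\qquad \sqrt{\hat d}\,\big(\mathrm{sv}_2(L)-1\big)\to m_1+\frac1{2m_1}.$$

**Remark 1.** *The first limit in (iii) exceeds its null value $\sqrt2$ exactly when $\sigma_{\pi/4,\omega}(T)>1$. Hermitian matrices are therefore the endpoint $\phi=\pi/4$. The matrix $L$ behaves like plain symmetrization: its second singular value separates from the bulk if and only if $\lambda_{\max}(T+T^\top)>\sqrt2$.*

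We now state the main result.

**Theorem 4.5** (Universal shift).

*(i) For every $T$ and every $0\le\phi\le\pi/4$,*
$$\min\{\cos^2\phi,\ \cos^2(\tfrac\pi4-\phi)\}\;\kappa(T)\ \le\ \sigma_\phi(T)^2\ \le\ \kappa(T). \tag{4}$$
*For each $\phi$, some ScBM with $T\neq0$ attains the lower bound.*

*(ii) Let $t_*=(1-1/\sqrt2)^{1/2}\approx0.541$. The circle $|z|=t_*$ detects every model with*
$$\kappa(T)>\frac1{\cos^2(\pi/8)}=4-2\sqrt2 .$$
*No other circle centred at the origin has this property.*

*(iii) There is an ScBM with four sender and four receiver clusters that has $\kappa=4-2\sqrt2$ and is not detected by $\mathcal Z=\mathbb C$.*

*(iv) For $T\ne0$, we have $\sigma_*(T)^2=\kappa(T)$ if and only if $T$ is unitarily similar over $\mathbb C$ to $T_1\oplus T_2$, where $T_1$ has rank one and $\kappa(T_1)=\kappa(T)$. The summand $T_2$ may be absent.*

**Remark 2.** *The condition in (iv) holds for all normal matrices $T$. It also holds when $T^2=0$, which is the case for independent sender and receiver partitions. Shifts detect all such models down to $\kappa=1$.*

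**Remark 3.** *Finitely many phases come close to the whole circle. Rounding the optimal $\omega$ to an $m$-th root of unity, and keeping the same test vector, gives $\max_{\omega^m=1}\sigma_{\phi,\omega}\ge\cos(\pi/m)\,\sigma_\phi$. Conjugate shifts give equal norms, since $M$ is real. With $m=16$, nine leading singular values therefore detect every model with $\kappa>1.22$. With probability tending to one, the best of these nine shifts is one to which Theorem 4.4(ii) applies.*

Finally, consider an ScBM with two sender and two receiver clusters. Let $a_i$ and $b_i$ be the sender and receiver indicators of node $i$, standardized to mean zero and variance one. Assumption 4.2 forces $R(g_i,g_j)=\beta a_ib_j$, and we choose signs so that $\beta>0$. Put $r=\mathbb E a_1b_1$.

**Theorem 4.6** (Two clusters). *In this model $\kappa=\beta^2(1+r^2)$.*

*(i) If $\kappa>1$, then $\mathcal Z=\mathbb R$ detects the model. If also $|r|<1$, the single shift*
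$$z_r=\frac{r\sqrt{1+r^2}}{1-r^2}$$
*detects it. For this shift, $|\hat u^*a|/\sqrt N$ and $|\hat v^*b|/\sqrt N$ exceed a positive constant with probability tending to one.*

*(ii) Suppose each sender cluster and each receiver cluster has probability $1/2$. If $\kappa<1$, then*
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le(1-\kappa)^{-1/2}+o(1).$$
*Hence no test has both error probabilities tending to zero.*

## 5 Comparisons

**Models and Baselines.** Table 1 lists the value that $\kappa$ must exceed for each method to produce an outlier. The first four columns are two-cluster models, and the fifth is the model of Theorem 4.5(iii). The entries are rounded exact values, and no simulation is involved. The first row evaluates the criterion of Coste & Stephan (2021), proved by them for sparser graphs, which here asks that $T$ have spectral radius above one. The other rows follow from Theorems 4.4 and 4.5 and formulas (11) and (14) below.

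Table 1: Value of $\kappa$ needed for detection. Smaller is better, and $1$ is the benchmark.

| Method | $r=1$ | $r=-1$ | $r=0$ | $r=\sqrt2-1$ | Four clusters | Worst case |
|---|---|---|---|---|---|---|
| Eigenvalues of $A$ | 2 | 2 | ∞ | 6.828 | ∞ | ∞ |
| SVD of $L_0$ | 2 | 2 | 1 | 1.172 | 1.414 | 2 |
| SVD of $I+L_0$ | 1 | ∞ | 2 | 1.172 | 1.414 | ∞ |
| Hermitian, best phase | 1 | 1 | 2 | 1.172 | 1.414 | 2 |
| **Universal circle** | 1.172 | 1.172 | 1.172 | 1 | 1.172 | **1.172** |
| **All shifts** | 1 | 1 | 1 | 1 | 1.172 | **1.172** |

**Results.** For two clusters, the SVD needs $\beta>1$, the Hermitian matrices need $\beta(1+|r|)>\sqrt2$, and the eigenvalue criterion is $\beta|r|>1$. Whenever $0<|r|<1$, all three are strictly more demanding than $\beta\sqrt{1+r^2}>1$. The four-cluster model shows that running all the baselines together can still require $\kappa>\sqrt2$.

**Computational Complexity.** The matrix $M+zI$ is sparse plus rank one. Multiplying it by a vector costs $O(N\hat d)$ operations, as for $L_0$.

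## 6 Conclusion

The identity in a directed Laplacian is a tuning parameter, and its useful scale is $d^{-1/2}$. At that scale it makes co-clustering optimal for two balanced clusters. In general it brings co-clustering within the sharp factor $\cos^2(\pi/8)$ of the Kesten–Stigum threshold.

Our negative results for shifts concern outliers at leading order. Outside the balanced two-cluster case, our lower bound for $\kappa<1$ applies to low-degree polynomials only. Degree-corrected models and graphs of bounded degree are natural next steps.

## References

- A. S. Bandeira, J. Banks, D. Kunisky, C. Moore and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. *COLT*, 2021.
- A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44, 2016.
- D. Banerjee. Contiguity and non-reconstruction results for planted partition models: the dense case. *Electron. J. Probab.* 23, 2018.
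- F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
- M. Capitaine. Exact separation phenomenon for the eigenvalues of large information-plus-noise type matrices. Application to spiked models. *Indiana Univ. Math. J.* 63, 2014. arXiv:1301.3940.
- Y. Chen, X. Guo and S. Ma. Stochastic block model-aware topological neural networks for graph link prediction. *TMLR*, OpenReview FBjVSPAsgs.
- S. Coste and L. Stephan. A simpler spectral approach for clustering in directed networks. arXiv:2102.03188, 2021.
- M. Cucuringu, H. Li, H. Sun and L. Zanetti. Hermitian matrices for clustering directed graphs: insights and applications. *AISTATS*, 2020.
- A. Decelle, F. Krzakala, C. Moore and L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84, 2011.
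- H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364, 2026.
- U. Haagerup. Injectivity and decomposition of completely bounded maps. *Lecture Notes in Math.* 1132, 1985.
- J. A. R. Holbrook. On the power-bounded operators of Sz.-Nagy and Foiaş. *Acta Sci. Math. (Szeged)* 29, 1968.
- D. Kunisky, A. S. Wein and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.
- R. Latała, R. van Handel and P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214, 2018.
- S. Liu, S. Mohanty and P. Raghavendra. On statistical inference when fixed points of belief propagation are unstable. *FOCS*, 2021.
- R. Mathias and K. Okubo. The induced norm of the Schur multiplication operator with respect to the operator radius. *Linear Multilinear Algebra* 37, 1994.
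- J. A. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.
- E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162, 2015.
- A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.
- K. Rohe, T. Qin and B. Yu. Co-clustering directed graphs to discover asymmetries and directional communities. *PNAS* 113, 2016.
- A. Saade, F. Krzakala and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.
- B. Sz.-Nagy and C. Foiaş. On certain classes of power-bounded operators in Hilbert space. *Acta Sci. Math. (Szeged)* 27, 1966.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
- Z. Wang, Y. Liang and P. Ji. Spectral algorithms for community detection in directed networks. arXiv:2008.03820, 2020.
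- X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894, 2026.
- N. Zhang, X. Dong and M. Cucuringu. Spectral clustering for directed graphs via likelihood estimation on stochastic block models. arXiv:2403.19516, 2024.

## A Proofs and Lemmas

The auxiliary lemmas are collected in Section A.5. We write $\mathcal H(X)=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}$, so that $\lambda_{\max}(\mathcal H(X))=\|X\|$.

### A.1 Proof of Lemma 4.3

*Proof.* (i) We follow Kunisky et al. (2019) and Bandeira et al. (2021). Products of distinct variables $(A_{ij}-\rho)/\sqrt{\rho(1-\rho)}$ form an orthonormal basis of $L^2(\mathbb Q)$. Under $\mathbb P$, the product indexed by $\alpha$ has mean $\mathbb E\delta^\alpha$, where $\delta_{ij}=R(g_i,g_j)/\sqrt{N(1-\rho)}$.

The best constant $C_D$ in (i) is the sum of $(\mathbb E\delta^\alpha)^2$ over the products of degree at most $D$. Adding nonnegative terms for all other multi-indices gives
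$$C_D\le\sum_{\alpha\in\mathbb N^{N\times N},\,|\alpha|\le D}\frac{(\mathbb E\delta^\alpha)^2}{\alpha!}=\mathbb E\exp_{\le D}\langle\delta,\delta'\rangle. \tag{5}$$
Here $\delta'$ comes from independent types $g_i'$, and $\exp_{\le D}$ is the truncated exponential series.

Put $X=N^{-1/2}\sum_if(g_i)f(g_i')^\top$. By Lemma A.1 with $C=T$,
$$|\langle\delta,\delta'\rangle|=\frac{|\operatorname{tr}(X^\top TXT^\top)|}{1-\rho}\le\frac{\kappa\,\|X\|_F^2}{2(1-\rho)}.$$
The summands $f(g_i)f(g_i')^\top$ are independent, bounded and centred, with identity covariance in $\mathbb R^{k^2}$. Fix $\gamma\in(\kappa,1)$. Bernstein's inequality on a sufficiently fine net of the unit sphere gives constants $C_1,\eta>0$ with
$$\Pr(\|X\|_F^2>x)\le C_1e^{-\gamma x/2}\qquad(0\le x\le\eta N).$$
So the event $\|X\|_F^2\le\eta N$ contributes $O(1)$ to (5).

We always have $|\langle\delta,\delta'\rangle|\le C_2N$. Also $\exp_{\le D}(C_2N)\le\varepsilon^{-D}e^{\varepsilon C_2N}$ for every $\varepsilon\in(0,1)$, so this quantity is $e^{o(N)}$. The complementary event thus contributes at most $e^{o(N)-\gamma\eta N/2}=o(1)$.

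(ii) We use weighted signed cycles. Fix an even $\ell\ge4$. Write $X^{(+)}=X$ and $X^{(-)}=X^\top$. For $w\in\{+,-\}^\ell$, let $\tau_w=\operatorname{tr}(T^{(w_1)}\cdots T^{(w_\ell)})$. Then
$$\Theta:=\sum_w\tau_w^2=\operatorname{tr}\big[(T\otimes T+T^\top\otimes T^\top)^\ell\big]\ge\kappa^\ell.$$
With $\tilde A_{ij}=(A_{ij}-\rho)/\sqrt d$ and $i_{\ell+1}=i_1$, define
$$F=\sum_w\tau_w\sum_{i_1,\dots,i_\ell\text{ distinct}}\ \prod_{j=1}^\ell\tilde A^{(w_j)}_{i_ji_{j+1}}.$$

Off the diagonal, $\tilde A=S+\Xi$. Given the types, the entries of $\Xi$ are independent and centred, with variance $(1+o(1))/N$. The entries of $S$ are $O(1/N)$. Expand $F$ according to the number $m$ of factors from $\Xi$. Distinct monomials in $\Xi$ are conditionally orthogonal.

- The part $m=0$ tends to $\Theta$ in probability, because $U^\top U\to I$.
- For $0<m<\ell$, fix $w$ and the positions of the $\Xi$ factors. They involve $v\ge m+1$ indices. There are $O(N^v)$ monomials, each with coefficient $O(N^{m-v})$ and variance $O(N^{-m})$. The second moment is $O(N^{m-v})=O(1/N)$.
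- For $m=\ell$, each monomial arises from $2\ell$ pairs $(w,i)$. The second moment is at most $(2\ell+o(1))\Theta$.

Under $\mathbb Q$ only the last part is present. By Chebyshev's inequality, the test $F>\Theta/2$ has both errors at most $8\ell\kappa^{-\ell}+o(1)$. It remains to take $\ell$ large. □

### A.2 Proof of Theorem 4.4

*Proof.* **Step 1: reduction to independent noise.** Let $V_{ij}$, $1\le i,j\le N$, be independent uniform variables on $[0,1]$, independent of the types. Put
$$A^0_{ij}=\mathbf 1\{V_{ij}\le\rho\},\qquad A^1_{ij}=\mathbf 1\{V_{ij}\le P_{ij}\},\qquad W=\frac{A^0-\rho\mathbf 1\mathbf 1^\top}{\sqrt d}.$$
We may take $A$ to be $A^1$ with its diagonal deleted, so $\|A-A^1\|\le1$.

Given the types, $A^1-A^0-\sqrt dS$ has independent, bounded, centred entries of variance $O(\sqrt d/N)$. By Lemma A.2 its norm is $O_P(d^{1/4}+\sqrt{\log N})=o_P(\sqrt d)$. The same lemma gives $\|W\|=O_P(1)$. With $e=\mathbf 1/\sqrt N$, we obtain
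$$A=d\,ee^\top+\sqrt d\,X,\qquad X=W+S+o_P(1).$$

Let $\Pi=I-ee^\top$. Since $\hat d=e^\top Ae=d+\sqrt d\,e^\top Xe$, expanding gives
$$A-\frac{Aee^\top A}{\hat d}=\sqrt d\;\Pi X\Pi+O_P(1).$$
The left side equals $D_{\rm out}^{1/2}(L_0-u_0v_0^\top)D_{\rm in}^{1/2}$. By Chernoff's bound, all degrees are $(1+o_P(1))d$ uniformly. Also $\Pi S\Pi=S+o_P(1)$. Therefore
$$M=\Pi W\Pi+S+o_P(1), \tag{6}$$
where $W$ is independent of the types.

**Step 2: the norm of the shifted noise.** Fix $z$, and let $t=|z|$. We show that
$$\|W+zI\|\le E_t+o_P(1). \tag{7}$$
Let $p=\lceil\sqrt{d\log N}\rceil$ and $n=\lceil d\rceil+p$. Then $\log N\ll p\ll d$ and $n/d\to1$.

Let $Y$ be an $n\times n$ matrix with independent entries, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. These entries have mean zero and variance one, and all their moments of order at least two are at least $1$. For $\rho\le1/2$, the corresponding moments of the entries of $\sqrt dW$ lie in $[0,\rho]$.

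Let $w$ be a word of length at most $2p$ in a matrix and its transpose. Expand $\mathbb E\operatorname{tr}w$ over closed index sequences, and group the sequences by their pattern of equal indices. A pattern contributes only if each entry in it occurs at least twice. If it has $v$ distinct indices and $q$ distinct entries, then $v-1\le q\le p$.

For $\sqrt dW$, its contribution lies between $0$ and $N^v\rho^q\le Nd^{v-1}$. For $Y$, its contribution is at least $n(n-1)\cdots(n-v+1)\ge nd^{v-1}$. Thus
$$0\le\mathbb E\operatorname{tr}w(W)\le\frac Nn\,\mathbb E\operatorname{tr}w(Y/\sqrt d).$$
Expanding $\operatorname{tr}[(W+zI)(W+zI)^*]^p$ in words, and replacing $z$ and $\bar z$ by $t$, gives
$$\mathbb E\|W+zI\|^{2p}\le N\,\mathbb E\|Y/\sqrt d+tI\|^{2p}.$$

The norm on the right is a convex, $d^{-1/2}$-Lipschitz function of the entries of $Y$. By Lemma A.3 its median is at most $E_t+o(1)$. By Lemma A.4 its $L^{2p}$ distance from the median is $O(\sqrt{p/d})=o(1)$. Since $N^{1/2p}\to1$ and $p\to\infty$, Markov's inequality proves (7).

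The matrix $\Pi W\Pi+zI$ is the direct sum of the scalar $z$ and a compression of $W+zI$. As $t<E_t$, it also satisfies the bound in (7).

**Step 3: the resolvent.** For a fixed word of length $\ell$, a pattern contributes at most $N^{v-1-q}d^{q-\ell/2}$ to $N^{-1}\mathbb E\operatorname{tr}w(W)$. Only patterns with $v=q+1$ and $q=\ell/2$ survive, each with limit one, exactly as for a Gaussian matrix.

The variance of $N^{-1}\operatorname{tr}w(W)$ is a sum over connected pairs of walks with $v\le q+1$ and $q\le\ell$. Each pattern contributes $O(N^{v-2}\rho^qd^{-\ell})=O(1/N)$. Hence the $*$-moments of $W$ converge in probability to those of a circular element $\mathbf c$. Perturbations of bounded rank and norm $O_P(1)$ do not change these limits.

If $F$ is independent of the types, then $U^\top FU$ has conditional mean $(N^{-1}\operatorname{tr}F)I_k$. Its entries have conditional variance $O(\|F\|_F^2/N^2)=O(\|F\|^2/N)$, because the vectors $f(g_i)$ are independent, bounded and centred.

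Put $\mathcal U=I_2\otimes U$ and $H_0=\mathcal H(M-S+zI)$. Apply the last observation to the blocks of $\mathcal H(\Pi W\Pi+zI)^j$, and use (6). This gives
$$\mathcal U^\top H_0^j\,\mathcal U\to \mu_j\otimes I_k,$$
where $\mu_j$ is the $2\times2$ matrix of traces of the blocks of $\mathcal H(\mathbf c+z)^j$. By Step 2, $\|H_0\|\le E_t+o_P(1)$, and hence $\|\mu_j\|\le E_t^j$. Summing the Neumann series gives
$$\Gamma(\lambda):=\mathcal U^\top(\lambda-H_0)^{-1}\mathcal U\to G(\lambda)\otimes I_k,\qquad G(\lambda)=\sum_{j\ge0}\mu_j\lambda^{-j-1}.$$
The convergence is uniform on $[E_t+\varepsilon,\infty)$ for each $\varepsilon>0$, and it holds for the derivatives too.

Let $s(\lambda)>s_t$ solve $\Lambda_t(s)=\lambda$. The matrix $(s(\lambda)I_2-\mathcal H(z))^{-1}$ has diagonal entries $s/(s^2-t^2)=\lambda-s$, so it solves the equation in Lemma A.5. By uniqueness for large $\lambda$ and analytic continuation,
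$$G(\lambda)^{-1}=s(\lambda)I_2-\mathcal H(z)\qquad(\lambda>E_t). \tag{8}$$

**Step 4: the leading singular value.** Let $H=\mathcal H(M+zI)=H_0+\mathcal U\mathcal H(T)\mathcal U^\top$. The limiting spectral law of $H$ has Stieltjes transform $\frac12\operatorname{tr}G(\lambda)=\lambda-s(\lambda)$. Its derivative is unbounded as $\lambda\downarrow E_t$, because $\Lambda_t'(s_t)=0$. So $E_t$ lies in the support, and $\|H\|\ge E_t-o_P(1)$.

Fix $\lambda>E_t$. With probability tending to one, $\lambda-H_0\succ0$ and $(\lambda-H_0)^{-1/2}\mathcal U$ is an isometry times the invertible matrix $\Gamma(\lambda)^{1/2}$. On this event,
$$\lambda-H\succ0\iff\Gamma(\lambda)^{-1}-\mathcal H(T)\succ0.$$
By (8), the last matrix tends to $s(\lambda)I-\mathcal H(T+zI)$. So with probability tending to one, $\|H\|<\lambda$ if $s(\lambda)>\|T+zI\|$, and $\|H\|\ge\lambda$ if $s(\lambda)<\|T+zI\|$. This proves the limit in (i) for fixed $z$.

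Since $s_t^2-t^2=1/\cos2\phi$, the inequality $(T+zI)^*(T+zI)\preceq s_t^2I$ is the right side of (3). The limit therefore exceeds $E_t$ exactly when $\sigma_{\phi,\omega}(T)>1$.

**Step 5: the singular vectors.** Let $\hat\lambda=\|M+zI\|$, which tends to $\Lambda_t(s)>E_t$. Let $\xi=(\hat u,\hat v)$ and $\alpha=\mathcal U^\top\xi=(\alpha_1,\alpha_2)$. The eigenvalue equation reads
$$\xi=(\hat\lambda-H_0)^{-1}\mathcal U\mathcal H(T)\alpha.$$
Multiplying by $\mathcal U^\top$ gives $\mathcal H(T)\alpha=\Gamma(\hat\lambda)^{-1}\alpha$. Taking squared norms in the eigenvalue equation then gives
$$2=-\alpha^*\Gamma^{-1}\Gamma'\Gamma^{-1}\alpha=\alpha^*(\Gamma^{-1})'\alpha=\Big(\frac1{\Lambda_t'(s)}+o_P(1)\Big)\|\alpha\|^2.$$

By (8), we also have $(T+zI)\alpha_2=s\alpha_1+o_P(1)$ and $(T+zI)^*\alpha_1=s\alpha_2+o_P(1)$. So both $s\|\alpha_1\|^2$ and $s\|\alpha_2\|^2$ equal $\operatorname{Re}\alpha_1^*(T+zI)\alpha_2+o_P(1)$. Each of $\|\alpha_1\|^2$ and $\|\alpha_2\|^2$ therefore tends to $\Lambda_t'(s)$. Finally,
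$$\operatorname{Re}\hat u^*S\hat v=\operatorname{Re}\alpha_1^*T\alpha_2\ge s\|\alpha_1\|^2-t\|\alpha_1\|\|\alpha_2\|-o_P(1),$$
which proves (ii).

**Step 6: large shifts.** For any square matrix $B$ and any $t>0$,
$$0\le\|B+t\omega I\|-t-\lambda_{\max}(\operatorname{Re}\bar\omega B)\le\frac{\|B\|^2}{2t}. \tag{9}$$
The left inequality holds because the norm dominates the real part. The right one follows by expanding the squared norm and using $x\le(x^2+t^2)/2t$.

The map $z\mapsto\|M+zI\|$ is $1$-Lipschitz, so the convergence in Step 4 is uniform on discs. By (9), $\|M+t\omega I\|-t$ varies by at most $\|M\|^2/2t_0$ over $t\ge t_0$, and its limit obeys the corresponding bound. The convergence is thus uniform on $\mathbb C$.

As $t\to\infty$, we have $s_t-t=(\cos\phi+\sin\phi)^{-1}\to1/\sqrt2$. Also $\Lambda_t(t+m)-t\to m+1/(2m)$, locally uniformly in $m>0$. Applying (9) to $T$ and to $M$ gives the first limit in (iii).

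For the second, put $\theta=\lambda_{\max}(\operatorname{Re}M)$ and recall that $L=I+u_0v_0^\top+M/\sqrt{\hat d}$. Removing the rank-one term and using (9),
$$\mathrm{sv}_2(L)\le\|I+M/\sqrt{\hat d}\|\le1+\theta/\sqrt{\hat d}+O_P(1/d).$$

For the reverse bound, the inequality $|\sqrt x-1|\le|x-1|$ gives $\|u_0-e\|\le\|\Pi Ae\|/\hat d=O_P(d^{-1/2})$. The same holds for $v_0$. Since $Mv_0=M^\top u_0=0$, it follows that $\|(\operatorname{Re}M)v_0\|=o_P(1)$. As $\theta\ge\sqrt2-o_P(1)$, there is a real unit vector $x\perp v_0$ with $x^\top Mx=\theta-o_P(1)$.

On the span of $v_0$ and $x$, the matrix $\operatorname{Re}L$ has diagonal entries $2-o_P(1)$ and $1+x^\top Mx/\sqrt{\hat d}$. Its off-diagonal entry is $O_P(d^{-1/2})$. Its smaller eigenvalue is therefore $1+(\theta+o_P(1))/\sqrt{\hat d}$. This is a lower bound for $\mathrm{sv}_2(L)$, because $\|Ly\|\ge y^\top Ly$ for unit vectors $y$. □

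### A.3 Proof of Theorem 4.5

*Proof.* **Rank-one matrices.** If $B$ has rank one, a two-dimensional computation gives
$$\max_{|\omega|=1}\lambda_{\max}(2\operatorname{Re}\bar\omega B)=\|B\|+|\operatorname{tr}B|,$$
and the maximum is attained when $\bar\omega\operatorname{tr}B\ge0$. The matrix $C_\phi$ has rank one, norm $\cos\phi$ and trace $\sin\phi$. Hence for $T$ of rank one,
$$\kappa(T)=\|T\|^2+|\operatorname{tr}T|^2, \tag{10}$$
$$\sigma_\phi(T)=\|T\|\cos\phi+|\operatorname{tr}T|\sin\phi. \tag{11}$$
In particular $\kappa(\omega C_\phi)=1$. Choosing $\tan\phi=|\operatorname{tr}T|/\|T\|\le1$ shows that $\sigma_*(T)^2=\kappa(T)$ for every $T$ of rank one.

**The upper bound in (4).** The matrix $\bar C\otimes T$ acts on rectangular matrices by $Y\mapsto TYC^*$. With $C=\omega C_\phi$, this gives
$$\sigma_{\phi,\omega}(T)=\max_{\|Y\|_F=1}2\operatorname{Re}\operatorname{tr}(Y^*TYC^*).$$
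By Lemma A.1, this is at most $\sqrt{\kappa(T)}$.

**The lower bound in (4).** Let $\gamma$ be the minimum in (4). By homogeneity, it suffices to show that $\sigma_\phi(T)<1$ implies $\gamma\,\kappa(T)\le1$. Put $c=\tan\phi$ and $B=T\cos\phi$. By (3),
$$(1-c^2)B^*B+c(\omega B+\bar\omega B^*)\prec I\qquad\text{for all }|\omega|=1. \tag{12}$$
Test (12) on an eigenvector of $B$ with eigenvalue $\mu$, choosing $\omega\mu=|\mu|$. This gives
$$\big((1+c)|\mu|-1\big)\big((1-c)|\mu|+1\big)<0.$$
So the spectral radius of $B$ is less than $1/(1+c)$.

Condition (12) says that $B^*B\prec(I-c\omega B)^*(I-c\omega B)$. Equivalently, $\|B(I-\zeta B)^{-1}\|<1$ for $|\zeta|=c$. The function $\zeta\mapsto B(I-\zeta B)^{-1}$ is holomorphic near the disc $|\zeta|\le c$. By the maximum principle, (12) remains true when $c$ is replaced by $c'=\min\{c,\sqrt2-1\}$.

Let $\nu=1+c'\le\sqrt2$ and $F=\nu B$. The spectral radius of $F$ is less than one, so the series
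$$\mathcal K(\omega)=\nu I+\sum_{j\ge1}\big(\omega^jF^j+\bar\omega^jF^{*j}\big)=(\nu-2)I+2\operatorname{Re}\,(I-\omega F)^{-1}$$
converges absolutely. Direct multiplication gives
$$(I-\omega F)^*\,\mathcal K(\omega)\,(I-\omega F)=\nu\big[I-(1-c'^2)B^*B-c'(\omega B+\bar\omega B^*)\big].$$
Hence $\mathcal K(\omega)\succ0$ on the unit circle.

Put $Z=\bar F\otimes F$. Averaging $\overline{\mathcal K(\omega)}\otimes\mathcal K(\omega)$ over the circle gives
$$\nu^2I+\sum_{j\ge1}\big(Z^j+Z^{*j}\big)\succeq0. \tag{13}$$
Since $\nu^2\le2$, it follows that $(I-Z)^{-1}+(I-Z^*)^{-1}\succeq0$. Multiplying by $I-Z^*$ on the left and $I-Z$ on the right gives $Z+Z^*\preceq2I$. This says that $\nu^2\cos^2\phi\;\kappa(T)\le2$. Finally,
$$\tfrac12\nu^2\cos^2\phi=\min\{\tfrac12(\cos\phi+\sin\phi)^2,\ \cos^2\phi\}=\gamma,$$
which proves the bound.

In the language of operator radii, positivity of $\mathcal K$ is the Sz.-Nagy–Foiaş criterion, and $\sigma_\phi=(\cos\phi+\sin\phi)\,w_{1+\tan\phi}$. Step (13) is Holbrook's inequality $w_2(\bar F\otimes F)\le w_{\sqrt2}(F)^2$.

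**Attainment, and part (ii).** By (10) and (11), a two-cluster model with $r=0$ has $\sigma_\phi^2/\kappa=\cos^2\phi$. One with $r=1$ has $\sigma_\phi^2/\kappa=\cos^2(\pi/4-\phi)$. So the lower bound in (4) is attained.

The constant in that bound has its unique maximum $\cos^2(\pi/8)$ at $\phi=\pi/8$. There $t=\sqrt2\sin(\pi/8)=t_*$. Part (ii) now follows from Theorem 4.4(i).

**Part (iii).** Let the type $g=(g^1,g^2,g^3)$ be uniform on $\{\pm1\}^3$, and let
$$R(g,h)=\beta\,(g^1h^2+g^2h^3),\qquad\beta>0.$$
This is an ScBM with sender cluster $(g^1,g^2)$ and receiver cluster $(g^2,g^3)$. With $f(g)=g$, we have $T=\beta J$, where $J$ is the $3\times3$ nilpotent Jordan block.

After permuting coordinates, $J\otimes J$ is a direct sum of nilpotent Jordan blocks of sizes $3,2,2,1,1$. So $\kappa(J)=\sqrt2$, the largest adjacency eigenvalue of the path on three vertices.

The matrix $\bar\omega J$ is unitarily similar to $J$, so $\sigma_{\phi,\omega}(J)$ does not depend on $\omega$. By a Schur complement, it is the largest root $\sigma$ of
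$$\det\big(\sigma^2I-\cos2\phi\,J^\top J-\sigma\sin\phi\,(J+J^\top)\big)=\sigma^2\big[(\sigma^2-\cos^2\phi)^2-\sin^2\phi\cos^2\phi\big].$$
Therefore
$$\sigma_\phi(J)^2=\frac{1+\cos2\phi+\sin2\phi}2\le\frac{1+\sqrt2}2=\cos^2(\pi/8)\,\kappa(J). \tag{14}$$
Choose $\beta$ so that $\kappa(\beta J)=4-2\sqrt2$. Then $\sigma_*(\beta J)=1$, and Theorem 4.4(i) gives $\operatorname{Gap}(\mathbb C)\to0$.

**Part (iv).** Suppose $T$ is unitarily similar to $T_1\oplus T_2$ as stated. Then
$$\sigma_*(T)^2\ge\sigma_*(T_1)^2=\kappa(T_1)=\kappa(T),$$
and (4) gives equality. Conversely, suppose $\sigma_*(T)^2=\kappa(T)$. Then equality holds in Lemma A.1 for some $Y$ and some rank-one matrix $C=\omega C_\phi$. Also $\kappa(T)\ge\sigma_0(T)^2=\|T\|^2>0$. The second part of that lemma gives the decomposition. □

### A.4 Proof of Theorem 4.6

*Proof.* The matrix $T$ has rank one, norm $\beta$ and trace $\beta r$. So (10) gives $\kappa=\beta^2(1+r^2)$.

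(i) Take $\omega\in\{\pm1\}$ with $\omega r\ge0$, and take $\tan\phi=|r|$. The computation leading to (11) gives $\sigma_{\phi,\omega}=\sqrt\kappa$. For $|r|<1$, the corresponding shift (2) is $z_r$. For $|r|=1$, continuity in $\phi$ shows that every sufficiently large shift of sign $\omega$ has $\sigma_{\phi,\omega}>1$.

Detection follows from Theorem 4.4(i). Since $S=\beta ab^\top/N$, Theorem 4.4(ii) bounds the product of the two overlaps from below. Each overlap is at most $1+o_P(1)$, so each is bounded below.

(ii) We use the sub-Gaussian method of Perry et al. (2018). Here $a_i,b_i\in\{\pm1\}$. Let $(a',b')$ be an independent copy of $(a,b)$, and put $\zeta_i=(a_ia_i'+b_ib_i')/2$. By (5) with $D=\infty$ and the inequality $xy\le(x+y)^2/4$,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\mathbb E\exp\frac{\beta^2\langle a,a'\rangle\langle b,b'\rangle}{N(1-\rho)}\le\mathbb E\exp\frac{\beta^2(\sum_i\zeta_i)^2}{N(1-\rho)}.$$

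The $\zeta_i$ are independent and centred, take values in $\{0,\pm1\}$, and have variance $q=(1+r^2)/2\ge1/2$. For $j\ge1$ we have $(2j-1)!!\,q^{j-1}\ge1$. Comparing power series therefore gives
$$\mathbb Ee^{x\zeta_1}=1+q(\cosh x-1)\le e^{qx^2/2}.$$
Writing $e^{y^2/2}=\mathbb Ee^{yG}$ with $G$ standard normal, we conclude that for large $N$,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\le\mathbb E\exp\frac{q\beta^2G^2}{1-\rho}=\Big(1-\frac\kappa{1-\rho}\Big)^{-1/2}.$$
By Cauchy–Schwarz, any events whose $\mathbb Q$-probability tends to zero also have $\mathbb P$-probability tending to zero. □

### A.5 Auxiliary lemmas

**Lemma A.1** (Cauchy–Schwarz inequality, after Haagerup). *Let $T$ be $k\times k$, let $C$ be $m\times m$, and let $Y$ be $k\times m$ with $\|Y\|_F=1$. Then*
$$2\,|\operatorname{tr}(Y^*TYC^*)|\le\sqrt{\kappa(T)\kappa(C)}.$$
*Suppose that both sides are equal and positive, and that $C$ has rank one. Then $T$ has a reducing subspace on which it restricts to a rank-one matrix $T_1$ with $\kappa(T_1)=\kappa(T)$.*

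*Proof.* The number $\kappa(T)$ is the top eigenvalue of the self-adjoint map $X\mapsto TXT^*+T^*XT$. Write $Y=V_1\Sigma V_2^*$, with $\Sigma\succ0$ diagonal and $V_1,V_2$ isometries. Put $T_1=V_1^*TV_1$ and $C_1=V_2^*CV_2$.

Then $\operatorname{tr}(Y^*TYC^*)$ is the Frobenius inner product of $\Sigma^{1/2}T_1\Sigma^{1/2}$ and $\Sigma^{1/2}C_1\Sigma^{1/2}$. The matrix $X=V_1\Sigma V_1^*$ has $\|X\|_F=1$, so
$$2\,\|\Sigma^{1/2}T_1\Sigma^{1/2}\|_F^2=2\operatorname{tr}(XTXT^*)\le\kappa(T).$$
The same bound holds for $C$, and the inequality follows.

In the equality case, $T_1$ is a nonzero multiple of $C_1$, so it has rank one. Also $X$ is a top eigenvector, that is, $TXT^*+T^*XT=\kappa(T)X$. Both terms on the left are positive semidefinite, so their ranges lie in the range of $X$. That range is therefore invariant under $T$ and $T^*$, and the restriction of $T$ to it is $T_1$. Since $X$ is supported on this subspace, $\kappa(T_1)=\kappa(T)$. □

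**Lemma A.2** (Bandeira & van Handel, 2016, Corollary 3.12 and Remark 3.13). *Let $X$ be an $N\times N$ matrix with independent, centred, uniformly bounded entries. If every row sum and column sum of the variances is at most $v$, then $\|X\|=O_P(\sqrt v+\sqrt{\log N})$.*

**Lemma A.3** (Capitaine, 2014, Theorems 1.2 and 1.3). *Let $Y$ be an $n\times n$ matrix with independent entries from a fixed bounded law of mean zero and variance one. Then $\|Y/\sqrt n+tI\|\le E_t+o_P(1)$ for each $t\ge0$.*

For $t>0$ this is her result for square matrices with deterministic part $tI$, where the limiting support of the squared singular values ends at $\Lambda_t(s_t)^2$. The case $t=0$ follows by continuity.

**Lemma A.4** (Talagrand, 1995). *Let $F$ be a convex $1$-Lipschitz function of independent variables, each taking values in an interval of length $b$. Then $\Pr(|F-\operatorname{Med}F|>x)\le4e^{-x^2/4b^2}$ for all $x>0$.*

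**Lemma A.5** (Matrix Dyson equation; Mingo & Speicher, 2017, Chapter 9). *Let $\mathbf c$ be a circular element of variance one. Let $G(\lambda)$ be the $2\times2$ matrix of traces of the blocks of $(\lambda-\mathcal H(\mathbf c+z))^{-1}$. For large $\lambda$, it is the unique solution near zero of*
$$G^{-1}=\lambda I_2-\mathcal H(z)-\operatorname{diag}(G_{22},G_{11}).$$
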